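# THE $R_\#$-PROPERTY OF THE OPERATORS $X\mapsto AXA^T-BXB^T$ IN SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear operator on the real symmetric matrices is an $R_\#$-operator if its homogeneous semidefinite linear complementarity problem has no nonzero solution in its range. The map $X\mapsto AXA^T$ is known to have this property exactly when $A$ is definite on its range. We extend this theorem to $X\mapsto AXA^T-BXB^T$, where $A$, $B$ and the pencil $\lambda A-B$ may all be singular. When the pencil has no two reciprocal eigenvalues off the unit circle, we characterize the property in terms of eigenvectors and stable subspaces. For arbitrary pairs these conditions remain sufficient, and we give an exact but less explicit test. For commuting coefficients we obtain a characterization with any number of subtracted terms and no restriction on the spectrum. Deciding whether the property fails is complete for the existential theory of the reals, even for commuting $A$ and $B$.

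**Keywords:** $R_0$-property; semidefinite linear complementarity problems; matrix pencil; Lyapunov and Stein transformations.

**MSC:** 90C33; 15A22; 15A24

## 1. INTRODUCTION

Let $S^n$ be the space of real symmetric matrices of order $n$, and write $X\ge0$ when $X$ is positive semidefinite. Given a linear operator $T:S^n\to S^n$ and $Q\in S^n$, the problem $SDLCP(T,Q)$ asks for $X\ge 0$ with $T(X)+Q\ge0$ and $X(T(X)+Q)=0$. In this article, a *solution* always means a solution of $SDLCP(T,0)$. One calls $T$ an *$R_0$-operator relative to* a subspace $M\subseteq S^n$ if zero is the only solution in $M$. The choice $M=S^n$ gives the usual $R_0$-operators. To accommodate singular operators, Sivakumar [14] took $M$ to be the range $R(T)$ or the range $R(T^T)$ of the adjoint, and so obtained the *$R_\#$-operators* and the *$R_\dagger$-operators*.

Work on these classes has centred on the multiplicative, Lyapunov and Stein transformations
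$$M_A(X)=AXA^T,\qquad L_A(X)=AX+XA^T,\qquad S_A(X)=X-AXA^T,$$
whose nonsingular theory is developed in [1], [7] and [8]. The principal characterization in [14] (Theorem 4.16 there) says that $M_A$ is an $R_\#$-operator if and only if $A$ is positive or negative definite on $R(A)$. For $L_A$ and $S_A$, that article gives separate sufficient conditions and necessary conditions. Jeyaraman, Bisht and Sivakumar [10] continued the study of the $R_\#$-property for the same three maps. Other properties of their singular versions are considered in [5] and [15].

We study the family
$$T_{A,B}(X)=AXA^T-BXB^T,\qquad A,B\in\mathbb R^{n\times n}.$$
It contains $M_A=T_{A,0}$, $S_A=T_{I,A}$ and $2L_A=T_{A+I,A-I}$. It also contains the generalized Lyapunov operators of descriptor systems [16], since $T_{F+G,F-G}(X)=2(FXG^T+GXF^T)$. We know of no earlier characterization of the $R_\#$-property, or of the $R_0$-property, for a general pair $(A,B)$.

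Theorem 3.8 characterizes, for every pair, the $R_0$-property relative to the span of any face of the semidefinite cone. Theorem 4.12 finds the smallest face containing the semidefinite matrices in $R(T_{A,B})$. These lead to our main result, Theorem 4.13, whose case $B=0$ is the characterization in [14]. Its explicit criterion is necessary and sufficient when the pencil $\lambda A-B$ has no two reciprocal eigenvalues off the unit circle. For the other pairs the criterion is sufficient, and the theorem adds an exact but less explicit test.

For commuting coefficients, Theorem 5.15 removes the restriction on the spectrum and allows any number of subtracted terms. Corollary 5.16 applies it to $L_A$ and $S_A$. Theorem 5.17 shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time test can replace our criterion. We end with $R_\dagger$-operators, where a statement of [14] needs correction.

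## 2. PRELIMINARIES

We write $N(\cdot)$ for the null space, $\rho(\cdot)$ for the spectral radius and $^*$ for the conjugate transpose. For a subspace $W\subseteq\mathbb R^n$, its complexification is $W_{\mathbb C}$, and $S(W)=\{X\in S^n:R(X)\subseteq W\}$.

We say that $A$ is *nondegenerate on* a subspace $U$ if no nonzero $w\in U$ has $Aw\perp U$. This means that the compression of $A$ to $U$ is invertible. Equivalently, no nonzero $w\in U$ has $w\perp AU$.

Three standard facts will be used freely.

- The range of a finite or convergent sum of positive semidefinite matrices is the sum of their ranges.
- If $X,Y\ge0$, then $tr(XY)\ge0$. Equality is equivalent to $XY=0$, and to $R(X)\perp R(Y)$.
- A subspace of $S^n$ contains no nonzero $X\ge0$ if and only if its orthogonal complement contains a positive definite matrix.

An operator $T(X)=\sum_i\pm A_iXA_i^T$ with real $A_i$ extends by the same formula to an operator $\widehat T$ on $\mathbb C^{n\times n}$. The extension commutes with transposition and conjugation, so $R(T)=R(\widehat T)\cap S^n$. In particular, if $X\in R(\widehat T)$ is Hermitian and positive semidefinite, then $0\le\operatorname{Re}X\in R(T)$.

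We also need the following known results.

**Lemma 2.1.** *([4]) If $F,G\in\mathbb R^{n\times n}$ and $FF^T-GG^T\ge0$, then $G=FK$ for a real matrix $K$ of spectral norm at most one.*

Below, $N$ denotes a nilpotent Jordan block of the appropriate order, with $Ne_1=0$ and $Ne_p=e_{p-1}$ for $p>1$.

**Theorem 2.2.** *(Kronecker; Chapter XII, [6]) For $A,B\in\mathbb R^{n\times n}$ there are invertible complex matrices $P,Q$ such that $(PAQ,PBQ)$ is a direct sum of blocks $(A_j,B_j)$ of the following types:*

*(I) $([I_m\ \ 0],[0\ \ I_m])$, of size $m\times(m+1)$, where $m\ge0$;*

*(II) the transpose of a block of type I;*

*(III) $(I,\lambda I+N)$, with eigenvalue $\lambda$, $|\lambda|\ne1$, or $(N,I)$, with eigenvalue $\infty$;*

*(IV) $(I+N,\lambda(I-N))$, with eigenvalue $\lambda$, $|\lambda|=1$.*

*The blocks are unique up to order.*

Type IV is usually written as $(I,\lambda I+N)$. The two forms are equivalent, because $\lambda(I+N)^{-1}(I-N)$ is similar to $\lambda I+N$.

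The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to deciding existential sentences over the reals. It contains NP.

**Theorem 2.3.** *([12]) It is $\exists\mathbb R$-complete to decide whether finitely many integer polynomials of degree at most two have a common zero in the unit ball.*

## 3. SOLUTIONS OF THE HOMOGENEOUS PROBLEM

In this section and the next, $A,B\in\mathbb R^{n\times n}$ are arbitrary and $T=T_{A,B}$. We begin by splitting a solution into simple pieces.

**Definition 3.4.** *A matrix $\Gamma\in S^n$ is called elementary if it has one of the following forms:*

*(i) $\Gamma=\operatorname{Re}(vv^*)$, where $v\in\mathbb C^n$ and $Bv=\lambda Av$ for some $\lambda$ with $|\lambda|=1$;*

*(ii) $\Gamma=\sum_{k\ge0}x_kx_k^T$, where $x_k\in\mathbb R^n$, $\sum_k\|x_k\|^2<\infty$ and $Ax_{k+1}=Bx_k$ for all $k$.*

In case (i), $T(\Gamma)=0$. In case (ii), the series for $T(\Gamma)$ telescopes to $(Ax_0)(Ax_0)^T$. Positive multiples of elementary matrices are elementary. The next proof uses a factorization device familiar from Rantzer's proof of the Kalman–Yakubovich–Popov lemma [11].

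**Lemma 3.5.** *A matrix $X$ is a solution if and only if it is a finite sum of elementary matrices $\Gamma_j$ with $\Gamma_iT(\Gamma_j)=0$ for all $i,j$.*

*Proof.* Such a sum is clearly a solution. Conversely, let $X$ be a solution and put $F=X^{1/2}$. As $T(X)\ge0$, Lemma 2.1 gives $BF=AFK$ for a real contraction $K$.

If $Ku=\lambda u$ with $|\lambda|=1$, then expanding $\|K^Tu-\bar\lambda u\|^2$ shows that $K^Tu=\bar\lambda u$. Hence the span $H$ of all such eigenvectors reduces $K$. Moreover, $K$ is unitary on $H$ and has spectral radius less than one on $H^\perp$. The orthogonal projection $\Pi$ onto $H$ is real, and $\Pi=\sum_ju_ju_j^*$ for an orthonormal basis of $H$ consisting of eigenvectors.

The matrix $I-KK^T\ge0$ vanishes on $H$, so it is a finite sum $\sum_ld_ld_l^T$ with real $d_l\perp H$. Since $K^k(K^k)^T\to\Pi$, telescoping gives
$$I-\Pi=\sum_{k\ge0}K^k(I-KK^T)(K^k)^T.$$
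Therefore
$$X=\sum_j\operatorname{Re}\big((Fu_j)(Fu_j)^*\big)+\sum_l\sum_{k\ge0}(FK^kd_l)(FK^kd_l)^T.$$
By $BF=AFK$, the terms indexed by $j$ have the form (i), and those indexed by $l$ have the form (ii). Denote them all by $\Gamma_1,\Gamma_2,\dots$. Then $0=tr(XT(X))=\sum_{i,j}tr(\Gamma_iT(\Gamma_j))$. Every summand is nonnegative, and so each vanishes. $\square$

**Definition 3.6.** *A subspace $U\subseteq\mathbb R^n$ is called stable if $A$ is injective on $U$, $BU\subseteq AU$, and the map $C_U:U\to U$ defined by $AC_Ux=Bx$ satisfies $\rho(C_U)<1$. A subspace $W$ is said to satisfy condition (E) if*
$$(\lambda A-B)v\ne0\quad\text{whenever } |\lambda|=1\text{ and }0\ne v\in W_{\mathbb C}.$$

**Lemma 3.7.** *Let $W$ satisfy (E), and let $\widetilde V$ be the sum of all subspaces $U\subseteq W$ with $BU\subseteq AU$. Then $A$ is injective on $\widetilde V$, and $A\widetilde Cx=Bx$ defines a map $\widetilde C:\widetilde V\to\widetilde V$. The stable subspaces of $W$ are exactly the $\widetilde C$-invariant subspaces of $V=\{x\in\widetilde V:\widetilde C^kx\to0\}$.*

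*Proof.* Clearly $B\widetilde V\subseteq A\widetilde V$. By (E), $A-B$ maps $\widetilde V$ injectively into $A\widetilde V$. So $\dim A\widetilde V\ge\dim\widetilde V$, and $A$ is injective on $\widetilde V$. A subspace $U\subseteq W$ satisfies $BU\subseteq AU$ exactly when it is a $\widetilde C$-invariant subspace of $\widetilde V$. In that case $C_U=\widetilde C|_U$, and $\rho(C_U)<1$ means that $U\subseteq V$. $\square$

The space $\widetilde V$ is the limit of the sequence $V_0=W$, $V_{k+1}=\{x\in V_k:Bx\in AV_k\}$. When $W$ satisfies (E), we write $V$ for its largest stable subspace, $C$ for $C_V$, and $d$ for the degree of the minimal polynomial of $C$.

**Theorem 3.8.** *For any $A,B\in\mathbb R^{n\times n}$ and any subspace $W\subseteq\mathbb R^n$, the following are equivalent:*

*(a) $T$ is an $R_0$-operator relative to $S(W)$.*

*(b) $W$ satisfies (E), and $A$ is nondegenerate on every stable subspace of $W$.*

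*(c) $W$ satisfies (E), and the quadratic forms $\langle AC^kw,w\rangle$, $0\le k<d$, have no common zero in $V\setminus\{0\}$.*

*Proof.* $(a)\Rightarrow(b)$: If $v$ violates (E), then $\operatorname{Re}(vv^*)$ is a nonzero solution in $S(W)$. Next, suppose that $U\subseteq W$ is stable, $0\ne w\in U$ and $Aw\perp U$. The sequence $x_k=C_U^kw$ gives a nonzero elementary matrix $\Gamma\in S(U)$ with $T(\Gamma)=(Aw)(Aw)^T$. This is again a solution.

$(b)\Rightarrow(a)$: Suppose that $S(W)$ contains a nonzero solution. By Lemma 3.5, it contains a nonzero elementary $\Gamma$ with $\Gamma T(\Gamma)=0$. The form (i) is impossible, because $R(\Gamma)=\operatorname{span}\{\operatorname{Re}v,\operatorname{Im}v\}$ would put $v$ in $W_{\mathbb C}$, contrary to (E).

Thus $\Gamma=\sum_kx_kx_k^T$ has the form (ii). Its range $U=\operatorname{span}\{x_k\}$ satisfies $BU\subseteq AU$. By Lemma 3.7, $U\subseteq\widetilde V$ and $x_k=\widetilde C^kx_0$. In particular, $x_0\neq0$. Since $x_k\to0$, the subspace $U$ is stable. Finally, $\Gamma T(\Gamma)=0$ gives $Ax_0\perp U$, contradicting (b).

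$(b)\Leftrightarrow(c)$: If $A$ is degenerate on a stable $U\subseteq W$, choose $0\neq w\in U$ with $w\perp AU$. All the forms vanish at $w$. Conversely, if they vanish at $0\ne w\in V$, then $U=\operatorname{span}\{C^kw:0\le k<d\}$ is stable and $w\perp AU$. $\square$

Taking $W=\mathbb R^n$ characterizes the ordinary $R_0$-property for all pairs. In the following cases the conditions take a familiar form.

**Corollary 3.9.** *Let $W$ satisfy (E).*

*(a) If $d=1$, the conditions of Theorem 3.8 hold if and only if $A$ is positive or negative definite on $V$.*

*(b) If $d=2$ and $\dim V\ge3$, they hold if and only if $\alpha A+\beta B$ is positive definite on $V$ for some real $\alpha,\beta$.*

*(c) If $C$ has distinct real eigenvalues, with eigenvectors $v_1,\dots,v_d$, they hold if and only if all principal minors of $(\langle Av_j,v_i\rangle)$ are nonzero.*

*Proof.* A real quadratic form with no nontrivial zero is definite, which gives (a). In (b), the forms are $\langle Aw,w\rangle$ and $\langle Bw,w\rangle$. In dimension at least three, two real quadratic forms have no common nontrivial zero exactly when some linear combination of them is positive definite [2]. In (c), the stable subspaces are the spans of subsets of $\{v_1,\dots,v_d\}$. $\square$

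## 4. A CHARACTERIZATION OF THE $R_\#$-PROPERTY

The range of $M_A$ is $S(R(A))$, but $R(T)$ need not have the form $S(W)$. We now determine which positive semidefinite matrices it can contain. Fix a decomposition as in Theorem 2.2.

**Definition 4.10.** *The marked rows are all rows of the blocks of types I and III, together with the first $\lfloor m/2\rfloor$ rows of each block of type IV and order $m$. Two blocks of type III are resonant if their eigenvalues are reciprocal, where $0$ and $\infty$ count as reciprocal. We put*
$$\nu(A,B)=\sum\min(m_i,m_j),$$
*where the sum runs over the unordered resonant pairs of blocks, and $m_i,m_j$ are their orders.*

No block is resonant with itself. The condition $\nu(A,B)=0$ says that the pencil has no two reciprocal eigenvalues off the unit circle. It places no restriction on the blocks of types I, II and IV. The halving of Jordan blocks in this definition is familiar from the inertia theory of $AH+HA^*\ge0$, begun by Carlson and Schneider [3].

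**Lemma 4.11.** *Let $(A_1,B_1)$ and $(A_2,B_2)$ be blocks of the types listed in Theorem 2.2, and put $\tau(Z)=A_1ZA_2^T-B_1ZB_2^T$. If the blocks are resonant, then $R(\tau)$ has codimension $\min(m_1,m_2)$. Otherwise $R(\tau)$ contains $e_pe_q^T$ whenever $p$ is a marked row of the first block and $q$ is a marked row of the second.*

*Proof.* Blocks of type II have no marked rows, so assume that neither block has this type. Then $A_2$ or $B_2$ has full row rank.

Suppose that the first block has type I, and let $z_1,\dots,z_{m+1}$ be the rows of $Z$. The $p$th row of $\tau(Z)$ is $z_pA_2^T-z_{p+1}B_2^T$. These rows can be prescribed arbitrarily. We solve backwards from $z_{m+1}=0$ if $A_2$ has full row rank, and forwards from $z_1=0$ if $B_2$ has. So $\tau$ is onto. By transposition, the same holds if the second block has type I.

Now let both blocks be square. Each pair $(A_i,B_i)$ is upper triangular, with constant diagonals $(a_i,b_i)$ equal to $(1,\lambda_i)$ or $(0,1)$. Thus $\tau$ is triangular with diagonal $a_1a_2-b_1b_2$. It is therefore invertible unless the eigenvalues are reciprocal. Two cases remain.

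If both blocks have type III, we may assume that $|\lambda_1|<1$. Then $A_1=I$, the matrix $B_2$ is invertible, and
$$\tau(Z)=\big(Z(B_2^{-1}A_2)^T-B_1Z\big)B_2^T.$$
Each of $B_1$ and $B_2^{-1}A_2$ is similar to a single Jordan block with eigenvalue $\lambda_1$. By the classical result on the Sylvester equation (Chapter VIII, [6]), the nullity of $\tau$, and hence the codimension of its range, is $\min(m_1,m_2)$.

If both blocks have type IV, then $\tau(Z)=2(NZ+ZN^T)$. By transposition we may assume that $p\le q$, so that $p+q\le2q\le m_2$. For
$$Z=\sum_{t=0}^{p-1}(-1)^te_{p-t}e_{q+t+1}^T,$$
the sum $NZ+ZN^T$ telescopes to $e_pe_q^T$. $\square$

**Theorem 4.12.** *The span of the vectors $P^{-1}e_p$, with $p$ a marked row, is the complexification of a subspace $W=W(A,B)$ of $\mathbb R^n$. Every positive semidefinite matrix in $R(T)$ lies in $S(W)$, and one of them has range $W$. Moreover, $S(W)\cap R(T)$ has codimension $\nu(A,B)$ in $S(W)$.*

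*Proof.* Call the span $\mathcal W$, and let $X\in R(\widehat T)$ be Hermitian and positive semidefinite. The diagonal blocks of $PXP^*$ are positive semidefinite and have the form $X_j=A_jZA_j^*-B_jZB_j^*$, with $Z$ depending on $j$.

For type II, $A_j^*A_j=B_j^*B_j=I$. Hence $tr(X_j)=0$, and $X_j=0$.

For type IV and order $m$, the entries of $X_j$ are $x_{pq}=2(z_{p+1,q}+z_{p,q+1})$, where an entry of $Z$ with an index $m+1$ is read as zero. For each integer $h$ with $m/2<h\le m$, telescoping gives
$$\sum_{p=2h-m}^{m}(-1)^px_{p,2h-p}=0.$$
If the rows and columns of $X_j$ beyond the $h$th vanish, this reads $x_{hh}=0$. Then the $h$th row and column vanish too. Descending induction on $h$ shows that all unmarked rows of $X_j$ vanish.

Thus all unmarked diagonal entries of $PXP^*$ are zero, and $R(X)\subseteq\mathcal W$.

Next, apply Lemma 4.11 to each block and its complex conjugate. These are never resonant. It follows that the diagonal matrix with ones in the marked positions and zeros elsewhere equals $PX_0P^*$ for some $X_0\in R(\widehat T)$. We have $X_0\ge0$ and $R(X_0)=\mathcal W$. The first part of the proof, applied to $\overline{X_0}$, shows that $\mathcal W$ is closed under conjugation. So $\mathcal W=W_{\mathbb C}$ for a real subspace $W$, and $\operatorname{Re}X_0\in R(T)$ has range $W$.

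For the last assertion, it suffices to compare the complexifications of $S(W)$ and $S(W)\cap R(T)$. The first consists of the complex symmetric $X$ for which $PXP^T$ is supported on the marked rows and columns. Such an $X$ lies in $R(\widehat T)$ exactly when, for all $i\le j$, the $(i,j)$ block of $PXP^T$ lies in the range of $Z\mapsto A_iZA_j^T-B_iZB_j^T$. By Lemma 4.11, this imposes $\min(m_i,m_j)$ independent equations for each resonant pair $i<j$, and no others. $\square$

In particular, $W(A,B)$ does not depend on the choice of $P$ and $Q$. We can now prove the main result.

**Theorem 4.13.** *Let $A,B\in\mathbb R^{n\times n}$, $T=T_{A,B}$, $W=W(A,B)$ and $\nu=\nu(A,B)$. If $\nu=0$, the following are equivalent:*

*(a) $T$ is an $R_\#$-operator.*

*(b) $W$ satisfies (E), and $A$ is nondegenerate on every stable subspace of $W$.*

*(c) $W$ satisfies (E), and the forms $\langle AC^kw,w\rangle$, $0\le k<d$, have no common zero in $V\setminus\{0\}$.*

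*For arbitrary $\nu$, conditions (b) and (c) are equivalent and imply (a). Further, (a) fails if and only if there are nonzero elementary matrices $\Gamma_1,\dots,\Gamma_r\in S(W)$, with $1\le r\le\nu+1$, such that $\Gamma_iT(\Gamma_j)=0$ for all $i,j$ and $\sum_j\Gamma_j$ satisfies the $\nu$ linear equations defining $R(T)$ within $S(W)$.*

*Proof.* By Theorem 4.12, every solution in $R(T)$ lies in $S(W)$, and $S(W)\subseteq R(T)$ if $\nu=0$. All assertions about (b) and (c) now follow from Theorem 3.8.

Matrices $\Gamma_j$ as in the last assertion add up to a nonzero solution in $R(T)$. Conversely, let $X$ be such a solution. Write $X=\sum_j\Gamma_j$ as in Lemma 3.5, discarding zero terms. Each $\Gamma_j$ lies in $S(W)$.

Choose a linear map $\phi:S(W)\to\mathbb R^\nu$ with kernel $S(W)\cap R(T)$. The vector $(0,tr X)\in\mathbb R^{\nu+1}$ is the sum of the vectors $(\phi(\Gamma_j),tr\,\Gamma_j)$. By Carathéodory's theorem for cones, it is a positive combination of at most $\nu+1$ of them. The corresponding multiples of the $\Gamma_j$ have the required properties. $\square$

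For $B=0$, we have $R(T)=S(R(A))$, so $W=R(A)$ and $\nu=0$. Condition (E) says that $N(A)\cap R(A)=\{0\}$. When it holds, $V=R(A)$ and $C=0$. Since definiteness of $A$ on $R(A)$ already implies (E), condition (c) says precisely that $A$ is definite on $R(A)$. This is the criterion of Theorem 4.16 in [14].

The next example shows that (a) need not imply (b) when $\nu>0$.

**Example 4.14.** Let $A=(a_{ij})\in\mathbb R^{2\times2}$ be invertible and let $B=A\operatorname{diag}(\frac12,c)$.

First take $c=1$. Then $T$ is singular, $\nu=0$ and $W=\operatorname{span}\{Ae_1\}$. Condition (E) says that $Ae_1$ is not a multiple of $e_2$, that is, $a_{11}\ne0$. The only nonzero stable subspace of $\mathbb R^2$ is $\operatorname{span}\{e_1\}$. So $T$ is an $R_\#$-operator if and only if $a_{11}\neq0$.

Now take $c=2$ and $A=\begin{pmatrix}0&1\\1&1\end{pmatrix}$. Then $\nu=1$ and $W=\mathbb R^2$. Condition (b) fails on $\operatorname{span}\{e_1\}$. The inequalities $X\ge0$ and $T(X)\ge0$ force $X=te_1e_1^T$. However, $R(T)=\{ADA^T:D\text{ diagonal}\}$ and $A^{-1}e_1=(-1,1)^T$, so $e_1e_1^T\notin R(T)$. Hence $T$ is an $R_\#$-operator.

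## 5. COMMUTING COEFFICIENTS AND FURTHER CONSEQUENCES

For commuting coefficients, resonance is harmless and more terms can be allowed. Let $A,B_1,\dots,B_s\in\mathbb R^{n\times n}$ commute pairwise, and put
$$T(X)=AXA^T-\sum_{i=1}^sB_iXB_i^T.\tag{1}$$
Operators of this form were studied by Schneider [13] in connection with inertia.

The space $\mathbb C^n$ is the direct sum of the joint generalized eigenspaces of these matrices. For a joint eigenvalue $\chi=(a,b_1,\dots,b_s)$, let $\pi_\chi$ be the associated projection, and put $\delta(\chi)=|a|^2-\sum_i|b_i|^2$. Grouping by the sign of $\delta$ gives a real invariant decomposition
$$\mathbb R^n=E_+\oplus E_0\oplus E_-,$$
with projections $\pi_+,\pi_0,\pi_-$. The restriction of $A$ to $E_+$ is invertible. Let $C_i$ equal $(A|_{E_+})^{-1}B_i$ on $E_+$ and zero on $E_0\oplus E_-$.

**Theorem 5.15.** *Let $A,B_1,\dots,B_s$ commute pairwise. The operator (1) is an $R_\#$-operator if and only if both of the following hold:*

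*(i) Some inner product on $E_0$ has a norm satisfying $|Ax|^2=\sum_i|B_ix|^2$ for all $x\in E_0$.*

*(ii) $A$ is nondegenerate on every subspace of $E_+$ that is invariant under $C_1,\dots,C_s$.*

*Proof.* We start with three observations.

First, put $\Psi(X)=\sum_iC_iXC_i^T$ on $S(E_+)$. Simultaneous triangularization shows that every eigenvalue of $\Psi$ has the form $\sum_i(b_i/a)(b_i'/a')$, where $\delta(\chi),\delta(\chi')>0$. By the Cauchy–Schwarz inequality, $\rho(\Psi)<1$. Since $T(X)=A(X-\Psi(X))A^T$ on $S(E_+)$, the operator $T$ maps $S(E_+)$ onto itself.

Second, let $X\ge0$ and $\pi_\chi X\ne0$. Starting from $G=\pi_\chi$, multiply $G$ by factors $A-aI$ or $B_i-b_iI$ for as long as $GX$ can be kept nonzero. This process ends, since the factors commute and are nilpotent on $R(\pi_\chi)$. The final $G$ commutes with $A$ and every $B_i$. The matrix $X'=GXG^*$ is nonzero and positive semidefinite, with $AX'=aX'$ and $B_iX'=b_iX'$. Hence
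$$GT(X)G^*=\widehat T(X')=\delta(\chi)X'.\tag{2}$$
If $X=T(Z)$, then also $X'=\widehat T(GZG^*)\in R(\widehat T)$.

Third, choose a basis of $E_0$, and let $A_0,B_{i,0}$ represent the restrictions of $A,B_i$. Condition (i) says that $A_0^TYA_0=\sum_iB_{i,0}^TYB_{i,0}$ for some positive definite $Y$. By the last of the three facts in Section 2, this holds exactly when $T(S(E_0))$ contains no nonzero positive semidefinite matrix.

*Necessity.* If (i) fails, take a nonzero $X\ge0$ in $T(S(E_0))$. Then $\pi_\chi X\neq0$ for some $\chi$ with $\delta(\chi)=0$. By (2), $\operatorname{Re}X'$ is a nonzero solution in $R(T)$.

If (ii) fails, there are an invariant $U\subseteq E_+$ and $0\ne w\in U$ with $Aw\perp U$. The matrix $X=\sum_{k\ge0}\Psi^k(ww^T)$ is nonzero and positive semidefinite. It lies in $S(U)\subseteq S(E_+)\subseteq R(T)$, and $T(X)=(Aw)(Aw)^T$. So $X$ is a nonzero solution in $R(T)$.

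*Sufficiency.* Let $X=T(Z)$ be a solution. Then $\pi_0X\pi_0^T=T(\pi_0Z\pi_0^T)$ is a positive semidefinite element of $T(S(E_0))$. By (i), $\pi_0X=0$. Since $T(X)\ge0$, equation (2) rules out $\pi_\chi X\ne0$ when $\delta(\chi)<0$. Hence $X\in S(E_+)$.

Suppose that $X\neq0$, and put $D=X-\Psi(X)$. Then $D\neq0$ because $\rho(\Psi)<1$. Also $D\ge0$, because $ADA^T=T(X)\ge0$ and $A$ is invertible on $E_+$. The identity $X=D+\sum_iC_iXC_i^T$ shows that $U=R(X)$ contains $R(D)$ and is invariant under every $C_i$. For $0\neq w\in R(D)$, we have $Aw\in R(ADA^T)=R(T(X))$. So $Aw\perp U$, contradicting (ii). $\square$

The next result replaces the sufficient conditions of Theorems 4.14 and 4.15 in [14], and the corresponding necessary conditions of Theorem 4.17 there, by equivalences. For other results on these two maps, see [5] and [10].

**Corollary 5.16.** *Let $A\in\mathbb R^{n\times n}$.*

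*(a) $L_A$ is an $R_\#$-operator if and only if every eigenvalue of $A$ with real part zero is semisimple.*

*(b) $S_A$ is an $R_\#$-operator if and only if every eigenvalue of $A$ of modulus one is semisimple.*

*Proof.* (a): Apply Theorem 5.15 to the pair $(A+I,A-I)$. An eigenvalue $\alpha$ of $A$ gives $\delta=4\operatorname{Re}\alpha$. Condition (i) says that $A|_{E_0}$ is skew-adjoint for some inner product, which is equivalent to the stated semisimplicity. On $E_+$ we have $C_1=I-2(A+I)^{-1}$. So $A+I$ maps each $C_1$-invariant subspace onto itself, and (ii) always holds.

(b): For the pair $(I,A)$, condition (ii) is trivial. Condition (i) says that $A$ is an isometry, for some inner product, on its spectral subspace for the unit circle. This is equivalent to the stated semisimplicity. $\square$

For rational $A$, definiteness on $R(A)$ can be tested in polynomial time. Once a second term is present, the forms in Theorem 4.13(c) can encode any system of homogeneous quadratic equations.

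**Theorem 5.17.** *Given rational $A,B$, it is $\exists\mathbb R$-complete to decide whether $T_{A,B}$ fails to be an $R_\#$-operator. This remains true if $AB=BA$ and $T_{A,B}$ is invertible. In particular, recognizing these $R_\#$-operators is coNP-hard.*

*Proof.* Write $T=T_{A,B}$. Failure of the property means that there are real $F,G$ and symmetric $Z$ with
$$FF^T=T(Z),\qquad T(FF^T)=GG^T,\qquad F^TG=0,\qquad tr(FF^T)=1.$$
So the problem lies in $\exists\mathbb R$.

For hardness, take polynomials $f_i(z)$ as in Theorem 2.3. They have a common zero in the unit ball if and only if the quadratic forms $t^2f_i(z/t)$ and $t^2-\|z\|^2-u^2$ have a common nontrivial zero $(z,t,u)$. It is therefore $\exists\mathbb R$-hard to decide, for rational $F_1,\dots,F_s\in S^l$, whether some $x\ne0$ satisfies $x^TF_ix=0$ for all $i$.

Given such matrices, define
$$p_i(x)=\big((I+F_i)x,(I-F_i)x\big)\in\mathbb R^{2l},\qquad p(x)=(p_1(x),\dots,p_s(x))\in\mathbb R^{2ls}.$$
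The linear map $p$ is injective. Put $H=\operatorname{diag}(2I_l,\frac12I_l)$, so that $H^2+I=\frac52H$. The space $\mathbb R^n=\mathbb R^{2ls}\times\mathbb R^{2ls}$ is the direct sum of
$$U_0=\{(q,\tfrac34q):q\in R(p)\},\qquad U_\infty=\{(q,\tfrac34q):q\perp R(p)\}$$
and $U_1,\dots,U_s$. Here $U_i$ consists of the vectors $(y,0)$ with $y$ supported on the $i$th group of $2l$ coordinates.

Let $A$ act as the identity on $U_0\oplus U_\infty$, and as $H^2$ on each of $U_1,\dots,U_s$. Let $B=c_iA$ on $U_i$, where $c_i=1/(i+3)$ for $0\le i\le s$, and let $B=2A$ on $U_\infty$. These matrices are rational, commute, and can be computed in polynomial time.

The eigenvalues of $A^{-1}B$ are $c_0,\dots,c_s$ and $2$, and no product of two of them equals one. Thus $T=M_A\circ S_{A^{-1}B}$ is invertible. In Theorem 4.13 we therefore have $\nu=0$ and $W=\mathbb R^n$. Condition (E) holds, $V=U_0\oplus\dots\oplus U_s$ and $d=s+1$.

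Write $w\in V$ as $w_0+\dots+w_s$. Here $w_0=(p(x),\frac34p(x))$, and for $i\ge1$ the vector $w_i\in U_i$ has coordinates $y_i\in\mathbb R^{2l}$. Put $g_i=\langle Aw_i,w\rangle$. Then $\langle AC^kw,w\rangle=\sum_ic_i^kg_i$. As the $c_i$ are distinct, the forms with $0\le k\le s$ all vanish exactly when $g_0=\dots=g_s=0$.

Abbreviating $p_i(x)$ to $p_i$, we have
$$g_0=\sum_{i=1}^s\Big(p_i^Ty_i+\tfrac{25}{16}\|p_i\|^2\Big),\qquad g_i=y_i^TH^2(p_i+y_i)\quad(1\le i\le s).$$
Consequently,
$$\sum_{i=0}^sg_i=\sum_{i=1}^s\big\|Hy_i+\tfrac54p_i\big\|^2.$$
This sum vanishes exactly when $y_i=-\frac54H^{-1}p_i$ for all $i\geq 1$. In that case $w\neq0$ if and only if $x\ne0$, and for $i\ge1$,
$$g_i=p_i^T\big(\tfrac{25}{16}I-\tfrac54H\big)p_i=-\tfrac{15}{16}\big(\|(I+F_i)x\|^2-\|(I-F_i)x\|^2\big)=-\tfrac{15}{4}x^TF_ix.$$
So condition (c) of Theorem 4.13 fails if and only if the forms $x^TF_ix$ have a common nontrivial zero. $\square$

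Our last result concerns $R_\dagger$-operators. The case $B=0$ of part (a) is the definiteness criterion of Theorem 4.20 in [14]. Part (b) rests on the $Z$-property of $L_A$ and $S_A$ [9].

**Theorem 5.18.** *Let $A,B\in\mathbb R^{n\times n}$.*

*(a) If $\nu(A,B)=0$, then $T_{A,B}$ is an $R_\dagger$-operator if and only if the conditions of Theorem 3.8 hold for the pair $(A,B)$ and the subspace $W=W(A^T,B^T)$.*

*(b) $L_A$ and $S_A$ are always $R_\dagger$-operators.*

*Proof.* (a): The adjoint of $T_{A,B}$ is $T_{A^T,B^T}$. Transposition preserves the eigenvalues and orders of the square Kronecker blocks, so $\nu(A^T,B^T)=0$. By Theorem 4.12, the range of the adjoint and $S(W)$ contain the same positive semidefinite matrices. Now apply Theorem 3.8.

(b): Let $T$ be $L_A$ or $S_A$, let $X$ be a solution, and put $Y=T(X)$. Then $XY=YX=0$. For $L_A$, this gives $tr(Y^2)=tr(YAX)+tr(YXA^T)=0$. For $S_A$, it gives $tr(Y^2)=-tr(YAXA^T)\le0$. In both cases $Y=0$, so $X\in N(T)=R(T^T)^\perp$. Hence zero is the only solution in $R(T^T)$. $\square$

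Theorem 4.19 of [14] asserts that the $R_\dagger$-property of $L_A$ forces $A$ to have a group inverse, and that of $S_A$ forces $I-A$ to have one. By part (b), the matrices $A=N$ and $A=I+N$ of order two are counterexamples to these two assertions, respectively. The assertion about $M_A$ in that theorem is unaffected.

## REFERENCES

[1] Bhimashankaram, P., Parthasarathy, T., Murthy, A.L.N. and Murthy, G.S.R., "Complementarity problems and positive definite matrices", *Algorithmic Oper. Res.*, 7 (2013) 94–102.

[2] Calabi, E., "Linear systems of real quadratic forms", *Proc. Amer. Math. Soc.*, 15 (1964) 844–846.

[3] Carlson, D. and Schneider, H., "Inertia theorems for matrices: the semidefinite case", *J. Math. Anal. Appl.*, 6 (1963) 430–446.

[4] Douglas, R.G., "On majorization, factorization, and range inclusion of operators on Hilbert space", *Proc. Amer. Math. Soc.*, 17 (1966) 413–415.

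[5] Encinas, A.M., Mondal, S. and Sivakumar, K.C., "On an analogue of a property of singular $M$-matrices, for the Lyapunov and the Stein operators", arXiv:2305.04932, 2023.

[6] Gantmacher, F.R., *The Theory of Matrices*, Vols. 1 and 2, Chelsea, New York, 1959.

[7] Gowda, M.S. and Parthasarathy, T., "Complementarity forms of theorems of Lyapunov and Stein, and related results", *Linear Algebra Appl.*, 320 (2000) 131–144.

[8] Gowda, M.S. and Song, Y., "On semidefinite linear complementarity problems", *Math. Program.*, 88 (2000) 575–587.

[9] Gowda, M.S. and Tao, J., "$Z$-transformations on proper and symmetric cones", *Math. Program.*, 117 (2009) 195–221.

[10] Jeyaraman, I., Bisht, K. and Sivakumar, K.C., "Extensions of $P$-property, $R_0$-property and semidefinite linear complementarity problems", *Yugosl. J. Oper. Res.*, 27 (2017) 135–151.

[11] Rantzer, A., "On the Kalman–Yakubovich–Popov lemma", *Systems Control Lett.*, 28 (1996) 7–10.

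[12] Schaefer, M., "Realizability of graphs and linkages", in: Pach, J. (ed.), *Thirty Essays on Geometric Graph Theory*, Springer, New York, 2013, 461–482.

[13] Schneider, H., "Positive operators and an inertia theorem", *Numer. Math.*, 7 (1965) 11–17.

[14] Sivakumar, K.C., "A class of singular $R_0$-matrices and extensions to semidefinite linear complementarity problems", *Yugosl. J. Oper. Res.*, 23 (2013) 163–172.

[15] Sivakumar, K.C., "A complementarity property of rank-one multiplicative maps", arXiv:2609.37197, 2026.

[16] Stykel, T., "Stability and inertia theorems for generalized Lyapunov equations", *Linear Algebra Appl.*, 355 (2002) 297–314.
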